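# EXTENDED BAUM TRANSFORMATIONS CAN BE EXPONENTIALLY SLOWER FOR FULL COVARIANCES THAN FOR DIAGONAL ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extended Baum (EB) transformations with a large constant increase a general objective function, both for diagonal and for full covariance matrices. We show that the two cases can differ exponentially in speed. Consider an objective that is analytic and homogeneous of degree zero in the values of one Gaussian density, such as maximum mutual information (MMI) with a shared covariance. Fix a large constant, and suppose that the mean and the inverse covariance stay bounded. After $t$ iterations the objective is within $O(1/t)$ of its limit in the diagonal case, and within $O(1/\log t)$ in the full case. Neither exponent can be raised. On one explicit MMI problem in the plane, the error has order $1/t$ from every diagonal start and order $1/\log^2t$ from every non-diagonal start. For certain polynomials in the covariance we also prove exponential lower bounds that hold for every choice of positive constants giving growth.

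## 1. INTRODUCTION

Let $y_1,\dots,y_m\in R^n$ be a sample, and let $z_i=z(y_i)$ be the values of the Gaussian density with mean $\mu$ and covariance $\Sigma$. Given a function $F(z)$, put $c_i=z_i\,\partial F/\partial z_i$. We compare two transformations.

*I. Full covariance:*

$$\hat\mu=\frac{\sum_i c_iy_i+C\mu}{\sum_i c_i+C},\qquad \hat\Sigma=\frac{\sum_i c_iy_iy_i^T+C(\mu\mu^T+\Sigma)}{\sum_i c_i+C}-\hat\mu\hat\mu^T.\tag{1}$$

*II. Diagonal covariance:* $\Sigma$ is diagonal, and only the diagonal of $\hat\Sigma$ in (1) is kept.

A *run* is a sequence $(\mu_t,\Sigma_t)$ obtained by iteration, and $F_t$ is the value of $F$ at step $t$. Throughout, $K=\Sigma^{-1}$ and $\eta=1/C$.

We call $F$ *scale-free* if it is real analytic on $(0,\infty)^m$ and $F(sz)=F(z)$ for all $s>0$. An example is the MMI criterion for Gaussian mixtures with given centers and weights and a shared covariance. The $y_i$ are then the differences between centers and frames.

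EB transformations originate in [1], and their Gaussian form in [2]. Kanevsky proved for general $F$ that one step gains $T/C+o(1/C)$, with $T>0$ away from fixed points. He treated diagonal covariances in [3] and full covariances in [4]. Other work on admissible constants includes [5, 6]. These results concern a single step, and it is noted in [7] that little is known about convergence.

We determine how much progress these gains guarantee over many steps.

- For scale-free $F$, a fixed large $C$, and runs with bounded $(\mu_t,K_t)$, the error is $O(1/t)$ in case II and $O(1/\log t)$ in case I (Theorems 1 and 2).
- Both exponents are optimal, and an MMI problem with seven sample points already gives $1/\log^2t$ (Theorems 3 and 4). In these examples one variance tends to infinity.
- For certain polynomials in $\Sigma$, slow progress cannot be avoided by any choice of positive constants that gives growth. This can happen even when the maximum is at a fixed positive definite matrix (Theorem 5).

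The mechanism is visible in the explicit formula for $T$ in [4], one term of which we correct in Section 2.

The closest related work known to us is in optimization. For scale-free $F$ and a stationary mean, (1) is mirror ascent with the kernel $-\log\det K$. For concave objectives such methods have rate $1/t$ against any fixed interior point [8]. Our examples are not concave. Chen, Li and So [9] show that mirror methods can stall for any prescribed time when started close enough to the boundary. Our starting points are fixed. The direction of (1) is also the affine scaling direction, which Muramatsu [10] showed can fail on a semidefinite program under standard step rules. Theorem 5 applies to all step rules that give growth.

## 2. LINEARIZATION WITH A UNIFORM REMAINDER

Let $F$ be scale-free. The normalizing factor of the density cancels, so $F=f(\mu,K)$, where $f$ is analytic for all $\mu$ and all symmetric $K$. The $c_i$ are analytic there too, and $\sum_ic_i=0$ by Euler's identity. Put

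$$x_i=y_i-\mu,\qquad u=\sum_ic_ix_i,\qquad D=\sum_ic_ix_ix_i^T.$$

Then $\nabla_\mu f=Ku$ and $\nabla_Kf=-D/2$, and (1) becomes

$$\hat\mu=\mu+\eta u,\qquad \hat\Sigma=\Sigma+\eta D-\eta^2uu^T.\tag{2}$$

In the diagonal case we restrict $f$ to diagonal $K$, and replace $D$ and $uu^T$ by their diagonal parts. In both cases define

$$T=u^TKu+\tfrac12\operatorname{tr}(KDKD).\tag{3}$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm.

**Lemma 1** *Let $B$ be a bounded set of pairs $(\mu,K)$ with $K\succ0$. There is $C_0$ such that, for $C\ge C_0$ and $(\mu,K)\in B$, we have $\hat\Sigma\succ0$, $|\hat K-K|=O(\eta)$ and*

$$F(\hat z)-F(z)=\eta T+O(\eta^2T)\ge \eta T/2.$$

*The estimates are uniform on $B$, however close $K$ is to a singular matrix.*

**Proof** Let $w=K^{1/2}u$ and $A=K^{1/2}DK^{1/2}$. These are bounded on $B$, and $T=|w|^2+|A|^2/2$. By (2),

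$$K^{1/2}\hat\Sigma K^{1/2}=I+\eta A+O(\eta^2T).$$

For small $\eta$ this matrix is positive definite, and

$$\hat K=K^{1/2}\big(I-\eta A+O(\eta^2T)\big)K^{1/2}.$$

Up to factors independent of $i$, we have $z_i=e^{\ell_i}$ and $\hat z_i=e^{\hat\ell_i}$, where

$$\ell_i=-\tfrac12x_i^TKx_i,\qquad \hat\ell_i=-\tfrac12x_i^T\hat Kx_i+\eta x_i^T\hat Ku.$$

Hence

$$\hat\ell_i-\ell_i=\eta\big(\tfrac12x_i^TKDKx_i+x_i^TKu\big)+O(\eta^2T)=O(\eta\sqrt T).$$

The function $\ell\mapsto F(e^\ell)$ has gradient $(c_i)$, and its second derivatives are bounded on bounded sets. Taylor's formula gives

$$F(\hat z)-F(z)=\sum_ic_i(\hat\ell_i-\ell_i)+O(\eta^2T)=\eta T+O(\eta^2T).$$

Q.E.D.

**Remark** If $K=\operatorname{diag}[\lambda_1,\dots,\lambda_n]$, then $D_{kl}^2$, $k<l$, enters (3) with weight $\lambda_k\lambda_l$. In [4, Theorem 3] the weight is $(\lambda_k^2+\lambda_l^2)/2$. It comes from expanding $\hat\Sigma^{-1}$ as $K-\eta K^2D$, which requires $K$ and $D$ to commute. The conclusion $T>0$ of [4] is unaffected.

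The difference matters for rates. In our setting the printed expression is $u^TKu+\frac12|KD|^2$. If that were the growth coefficient, the proof of Theorem 1 would give $O(1/t)$ for full covariances as well, contrary to Theorem 3.

## 3. EB FOR DIAGONAL COVARIANCES

The next lemma is a variant of the Bochnak–Łojasiewicz inequality, proved by the usual argument along arcs. It uses two classical facts.

- *Curve selection* [11]: if $p$ lies in the closure of a semianalytic set $E$, there is an analytic arc $x(s)$ with $x(0)=p$ and $x(s)\in E$ for small $s>0$.
- *Rellich's theorem* [12, II.6]: a real symmetric matrix analytic in one real parameter can locally be written $U\Lambda U^T$, with $U$ orthogonal, $\Lambda$ diagonal, and both analytic.

**Lemma 2** *Let $f(\mu,K)$ be analytic, with $K$ ranging over symmetric matrices or over diagonal matrices. For every compact set $B$ and every number $f_*$ there are $c,\delta>0$ such that*

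$$N:=|\nabla_\mu f|^2+|K\nabla_Kf|^2\ge c\,(f-f_*)^2$$

*at all points of $B$ where $|f-f_*|<\delta$.*

**Proof** By compactness it suffices to prove the inequality near each point $p$ with $f(p)=f_*$. Suppose that it fails near $p$ for every $c$. Then $(p,0)$ is in the closure of the semianalytic set

$$\{(x,r):\ r>0,\ N(x)<r(f(x)-f_*)^2\}.$$

So there is an analytic arc $(\mu(s),K(s))$ starting at $p$, along which $f\ne f_*$ for $s>0$ and $\sqrt N=o(|f-f_*|)$.

Write $K=U\Lambda U^T$ along the arc, with $U=I$ in the diagonal case. Then $K'=XK+KX^T$, where

$$X=U'U^T+\tfrac12U\Lambda'\Lambda^{-1}U^T.$$

Here an entry of $\Lambda'\Lambda^{-1}$ is taken to be zero if the eigenvalue vanishes identically. Analyticity gives $|X|=O(1/s)$. Therefore

$$|df/ds|\le|\mu'|\,|\nabla_\mu f|+2|X|\,|K\nabla_Kf|=o(|f-f_*|/s).$$

But $f-f_*\sim\kappa s^j$ with $\kappa\neq0$ and $j\ge1$, so $|df/ds|\sim j|f-f_*|/s$. This is a contradiction. Q.E.D.

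**Theorem 1** *Let $F$ be scale-free, let $B$ and $C_0$ be as in Lemma 1, and fix $C\ge C_0$. If a diagonal run has $(\mu_t,K_t)\in B$ for all $t$, then $F_t$ increases to a limit $F_\infty$, and*

$$F_\infty-F_t=O(1/t).$$

**Proof** The sequence $F_t$ is bounded, and it is nondecreasing by Lemma 1. Put $e_t=F_\infty-F_t$. We may assume that all $e_t$ are positive. Since $K$ and $D$ commute,

$$T\ge|Ku|^2/\|K\|+\tfrac12|KD|^2.$$

By Lemmas 1 and 2, there is $c>0$ with $e_{t+1}\le e_t-ce_t^2$ for large $t$. Thus $1/e_{t+1}\ge1/e_t+c$. Q.E.D.

## 4. EB FOR FULL COVARIANCES

**Theorem 2** *Under the assumptions of Theorem 1, a full covariance run satisfies*

$$F_\infty-F_t=O(1/\log t).$$

**Proof** By (2), $\hat\Sigma\preceq\Sigma+\eta D$. Since $D$ is bounded, $\|\Sigma_t\|=O(t)$. Also

$$\operatorname{tr}(KDKD)\ge\frac{\operatorname{tr}(DKD)}{\|\Sigma\|}\ge\frac{|KD|^2}{\|\Sigma\|\,\|K\|}.$$

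Lemmas 1 and 2 now give $e_{t+1}\le e_t-ce_t^2/t$ for large $t$. Thus $1/e_{t+1}\ge1/e_t+c/t$. Q.E.D.

## 5. LOWER BOUNDS FOR TWO-DIMENSIONAL GAUSSIANS

From now on $n=2$. In all our examples $u=0$ along the run, so the mean stays at $\mu=0$, and we drop it from the notation.

We use the following coordinates for a matrix $X\succeq0$ with $X_{11}>0$:

$$X=\begin{pmatrix}a&a\theta\\a\theta&a\theta^2+\epsilon\end{pmatrix}=S^T\begin{pmatrix}a&0\\0&\epsilon\end{pmatrix}S,\qquad S=\begin{pmatrix}1&\theta\\0&1\end{pmatrix}.\tag{4}$$

If $G$ is the matrix gradient of a function $f(X)$, differentiation of (4) gives

$$SGS^T=\begin{pmatrix}f_a&f_\theta/(2a)\\f_\theta/(2a)&f_\epsilon\end{pmatrix}.\tag{5}$$

In this section $X=K$. Then $S\Sigma S^T=\operatorname{diag}[1/a,1/\epsilon]$ and $\hat\Sigma=\Sigma-2\eta G$. The coordinates are recovered from

$$1/\epsilon=\Sigma_{22},\qquad \theta=-\Sigma_{12}/\Sigma_{22},\qquad 1/a=\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22}.$$

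So (2) and (3) take the form

$$\frac1{\hat\epsilon}=\frac1\epsilon-2\eta f_\epsilon,\qquad \hat\theta=\theta+\frac{\eta\hat\epsilon}{a}f_\theta,\qquad \frac1{\hat a}=\frac1a-2\eta f_a-\frac{\eta^2\hat\epsilon}{a^2}f_\theta^2,\tag{6}$$

$$T=2a^2f_a^2+\frac{\epsilon}{a}f_\theta^2+2\epsilon^2f_\epsilon^2.\tag{7}$$

When $f_\epsilon$ stays negative and bounded away from zero, $\epsilon$ decays like $1/t$. The step size for the orientation $\theta$ then also decays like $1/t$, although $C$ is fixed.

**Lemma 3** *Let $F$ be scale-free, with $u=0$ at $\mu=0$, and let $f$ be even in $\theta$. Suppose that at $K_*=\operatorname{diag}[a_*,0]$, $a_*>0$,*

$$f_a=0,\qquad f_{aa}<0,\qquad f_\epsilon=-g/2<0.$$

*Let $a(\theta)$ be the solution of $f_a(a,\theta,0)=0$ near $a_*$. Suppose that*

$$R(\theta):=f(a(\theta),\theta,0)=f(K_*)-\rho\theta^{2k}+O(\theta^{2k+2}),\qquad\rho>0.$$

*Then there is a neighborhood $U$ of $K_*$ with the following property. For every sufficiently large fixed $C$, a run that visits $U$ at a point with $\theta\ne0$ converges to $K_*$. Its error $e_t=f(K_*)-F_t$ satisfies*

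$$e_t=t^{-\min\{1,\ 4\rho/(a_*g)\}+o(1)}\quad(k=1),\qquad e_t\sim\rho\Big(\frac{4k(k-1)\rho}{a_*g}\log t\Big)^{-k/(k-1)}\quad(k\ge2).$$

**Proof**

*Step 1: The run stays near $K_*$.* On a small compact neighborhood $V$ of $K_*$ in $\{\epsilon\ge0\}$,

$$f(K_*)-f=\big(f(K_*)-R(\theta)\big)+E,\qquad E\asymp(a-a(\theta))^2+\epsilon.\tag{8}$$

Shrink $V$ so that $f_\epsilon\le-g/4$ on $V$ and $R'(\theta)/\theta<0$ for $\theta\ne0$. Then $K_*$ is the only maximizer on $V$.

Choose a smaller neighborhood $V'$ whose closure is in the relative interior of $V$. Let $U$ be the part of $V'$ where $f>\sup_{V\setminus V'}f$. By Lemma 1, for large $C$ a step from $U$ ends in $V$ and does not decrease $f$. It therefore ends in $U$.

*Step 2: The equation for $\theta$.* By (6), $\epsilon_t\asymp1/t$, so $\gamma_t:=\eta\epsilon_{t+1}/a_t\asymp1/t$. By Lemma 1, $\sum T_t<\infty$. By (7), the sequence $\xi_t:=|f_a(K_t)|+\epsilon_t$ is therefore square summable. Hence $\sum\gamma_t\xi_t<\infty$.

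The function $f_\theta/\theta$ is analytic, and $|a_t-a(\theta_t)|=O(\xi_t)$. So

$$\theta_{t+1}=\theta_t\Big(1+\gamma_t\big[R'(\theta_t)/\theta_t+O(\xi_t)\big]\Big).$$

For large $C$ the factor lies in $[1/2,3/2]$, so $\theta_t$ stays nonzero. Taking logarithms,

$$\log|\theta_{t+1}|-\log|\theta_t|=\gamma_tR'(\theta_t)/\theta_t+\omega_t,\qquad\sum|\omega_t|<\infty.$$

Put $x_t=|\theta_t|\exp\sum_{j\ge t}\omega_j$. Then $x_t\sim|\theta_t|$, and $x_t$ decreases. Its limit is zero, because a positive limit together with $\sum\gamma_t=\infty$ would force $\log x_t\to-\infty$. Hence $K_t\to K_*$.

*Step 3: Asymptotics.* Now $1/\epsilon_t\sim\eta gt$ and $\gamma_t\sim1/(a_*gt)$, so

$$\log x_{t+1}-\log x_t=-\Big(\frac{2k\rho}{a_*g}+o(1)\Big)\frac{x_t^{2k-2}}t.$$

For $k=1$ this gives $\theta_t^2=t^{-4\rho/(a_*g)+o(1)}$. For $k\ge2$, the increments of $x_t^{2-2k}$ are asymptotic to $4k(k-1)\rho/(a_*gt)$. Hence

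$$\theta_t^{2-2k}\sim\frac{4k(k-1)\rho}{a_*g}\log t.$$

The lower bounds on $e_t$ follow from (8). For the upper bounds, square summability gives a time $t'\in[t/2,t]$ with $\xi_{t'}^2=O(1/t)$. Then $e_t\le e_{t'}\le(\rho+o(1))\theta_{t'}^{2k}+O(1/t)$. Q.E.D.

We now give the MMI example. Fix $a_*\in(1/2,1]$ and set

$$L_1=\sum_{\pm,\pm}z(\pm1,\pm1),\qquad L_2=30\,z(0,0)+e^{8a_*}\big(z(4,0)+z(-4,0)\big),$$

$$F=\log\frac{L_1}{L_1+L_2}.\tag{9}$$

This is the log posterior of the correct class for one frame at the origin. The two classes are Gaussian mixtures with the displayed centers and a shared covariance. By symmetry $u=0$ at $\mu=0$. Let $F_*$ be the supremum of (9) over $\Sigma\succ0$ at $\mu=0$.

**Theorem 3** *Apply (1) to (9), with $\mu_0=0$, any $\Sigma_0\succ0$, and any fixed $C$ that is sufficiently large in terms of $\Sigma_0$ and $a_*$. Then $F_t$ increases to $F_*$.*

*(a) If $\Sigma_0$ is diagonal, the run coincides with the diagonal run, and $F_*-F_t\asymp1/t$.*

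*(b) If $\Sigma_0$ is not diagonal and $a_*<1$, then $F_*-F_t=t^{-2(1-a_*)+o(1)}$.*

*(c) If $\Sigma_0$ is not diagonal and $a_*=1$, then*

$$F_*-F_t\sim\frac{5}{(16+2e^{-1/2})\log^2t}.$$

The expression in (c) does not depend on $C$. It falls to $10^{-4}$ only when $t$ exceeds $10^{23}$.

**Proof**

*Step 1: Explicit formulas.* Put $s=a-a_*$. Up to an additive constant, $\log(L_1/L_2)$ equals

$$Q=\log\cosh(a\theta)-\frac{a\theta^2}2-\frac\epsilon2-\psi(s),\qquad\psi(s)=\frac s2+\log\frac{15+e^{-8s}}{16}.$$

Here $2\psi'(s)=1-16/(1+15e^{8s})$. Thus $\psi$ is strictly convex, $\psi(0)=\psi'(0)=0$ and $\psi''(0)=15/4$.

The gradient of $F$ is $q$ times that of $Q$, where $q=L_2/(L_1+L_2)\in(0,1)$. Write $\tau=\tanh(a\theta)$ and $h=\eta q\hat\epsilon$. Then (6) becomes

$$\frac1{\hat\epsilon}=\frac1\epsilon+\eta q,\qquad\hat\theta=(1-h)\theta+h\tau,\qquad\frac1{\hat a}=\frac1a+\eta qW,\tag{10}$$

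where

$$W=1-\tau^2-\frac{16}{1+15e^{8s}}+(1-h)(\tau-\theta)^2.$$

*Step 2: Boundedness.* Take $\eta\le\min\{1/100,1/\epsilon_0\}$. Then $\epsilon_t$ decreases and $0<h\le1/2$. The sign of $\theta$ is preserved, and $|\theta_t|\le\max\{1,|\theta_0|\}$.

Suppose that $a\ge3$. Then $16/(1+15e^{8s})\le2e^{8-8a}<e^{-4a}$. If $|\theta|\le2$, we have $1-\tau^2\ge e^{-4a}$. If $|\theta|\ge2$, the last term of $W$ is at least $1/2$. In both cases $W>0$.

If $a<3$, then $W\ge-16$ gives $1/\hat a>1/6$. So every $\Sigma_t$ is positive definite, and $K_t$ stays in a bounded set that does not depend on $C$. Lemma 1 therefore applies for large $C$.

On this set $q$ is bounded below, so $\epsilon_t\asymp1/t$. Since $1-h=\hat\epsilon/\epsilon$, (10) gives $\limsup|\theta_t|\le1$. As $\tau$ and $\theta$ have the same sign, eventually $(\tau-\theta)^2\le2$. From then on $W\le3$, and whenever $a\le1/4$,

$$W\le3-\frac{16}{1+15e^{-2}}<0.$$

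Hence $a_t$ is also bounded away from zero.

*Step 3: The limit.* Since $\sum T_t<\infty$, there is a subsequence along which $tT_t\to0$. By (7), any limit point of this subsequence satisfies $\epsilon=0$ and $Q_a=Q_\theta=0$. That is,

$$\theta=\tanh(a\theta),\qquad2\psi'(s)=\theta^2.$$

Suppose that $\theta\ne0$, and put $J=-\log(1-\theta^2)=\sum_{j\ge1}\theta^{2j}/j$. The first equation gives

$$8s\ge8(a-1)=\sum_{j\ge1}\frac{8\theta^{2j}}{2j+1}\ge\frac83J.$$

The second gives $8s=J+\log(1+\theta^2/15)\le\frac{16}{15}J$, a contradiction. So $\theta=s=0$, and $K_*=\operatorname{diag}[a_*,0]$ is a limit point.

Thus $F_t$ increases to $f(K_*)$. This holds from every start, so $f(K_*)=F_*$.

*Step 4: Rates.* If $\theta_0=0$, then $\theta_t=0$ for all $t$, and $Q\le-\epsilon_t/2$. This gives the lower bound in (a). Theorem 1 gives the upper bound.

Otherwise $\theta_t\ne0$ for all $t$, and we apply Lemma 3. Near $K_*$,

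$$Q=\tfrac12a(a-1)\theta^2-\tfrac1{12}a^4\theta^4-\tfrac{15}8s^2-\tfrac12\epsilon+O(\theta^6+|s|^3).$$

Let $q_*$ be the value of $q$ at $K_*$. Then $g=q_*$. If $a_*<1$, we have $k=1$ and $\rho=q_*a_*(1-a_*)/2$, which gives (b).

If $a_*=1$, the maximizing value of $s$ is $2\theta^2/15+O(\theta^4)$. So $k=2$ and $\rho=q_*(\frac1{12}-\frac1{30})=q_*/20$. Lemma 3 gives $e_t\sim5q_*/(16\log^2t)$, and $q_*=8/(8+e^{-1/2})$. Q.E.D.

For the remaining examples, take the sample $0,\ \pm(1,0),\ \pm(0,1),\ \pm(1,1)$. For every $\mu$,

$$y^TKy=\log\frac{z(0)^2}{z(y)z(-y)}.\tag{11}$$

So the entries of $K$ are scale-free functions of $z$. Any function of $K$ becomes, through (11), an objective $F(z)$ that does not depend on $\mu$, and hence has $u=0$. For $k\ge2$ define

$$P_k(X)=-\det X-(X_{11}-1)^2-X_{12}^{2k}.$$

Its maximum over $X\succeq0$ is zero, and is attained only at $\operatorname{diag}[1,0]$.

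**Theorem 4** *The objective $F=P_k(K)$ is scale-free. For every non-diagonal $K_0\succ0$ close enough to $\operatorname{diag}[1,0]$, and every sufficiently large fixed $C$, the matrices $K_t$ converge to $\operatorname{diag}[1,0]$ and*

$$-F_t\sim\big(2k(k-1)\log t\big)^{-k/(k-1)}.$$

*Hence there is no $\beta>0$ for which Theorem 2 holds with $O((\log t)^{-1-\beta})$.*

**Proof** In the coordinates (4), $f=-a\epsilon-(a-1)^2-(a\theta)^{2k}$. Apply Lemma 3 with $a_*=1$, $g=2$ and $\rho=1$. Q.E.D.

## 6. EB WITH ARBITRARY CONSTANTS

Call a run of (1) *admissible* if all $\Sigma_t$ are positive definite and $F_t$ is nondecreasing. The constants $C_t>0$ are otherwise arbitrary. They may come from a line search, or be planned with complete knowledge of $F$.

The objectives in this section are polynomials in $\Sigma$. By (11) they are analytic functions of $z$ near every attainable $z$, so the growth theorem of [4] applies to them. They are homogeneous of degree zero in $z$, so (2) holds. They are not MMI criteria, and they do not extend analytically to singular $K$.

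Write $a=\Sigma_{11}$, $b=\Sigma_{12}$ and $\Delta=\det\Sigma$. For $0<\alpha\le1/2$ put

$$\Phi_\alpha(\Sigma)=\Delta\big(2-4(b-1)^2-\Delta\big)-8(a-1)^2-\alpha(b-1)^2.$$

The variables $(a,b,\Delta)$ are global coordinates on positive definite matrices. The only stationary point of $\Phi_\alpha$ there is $(1,1,1)$, that is, $\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. It is the global maximum, with value $1$ and Hessian $-\operatorname{diag}[16,\,8+2\alpha,\,2]$.

**Theorem 5**

*(a) Let $F=\Phi_\alpha(\Sigma)$ and $\Sigma_0=\operatorname{diag}[1,10^{-3}]$. Every admissible run has*

$$F_t\le0\quad\text{for all}\quad t\le\exp\Big(\frac1{120\alpha}-2\Big).$$

*(b) Let $F=P_k(\Sigma)$, $k\ge2$, and let $\Sigma_0\succ0$ be non-diagonal and close enough to $\operatorname{diag}[1,0]$. There are $c>0$ and $t_0$ such that every admissible run has*

$$F_t\le-c(\log t)^{-k/(k-1)}\quad\text{for all}\quad t\ge t_0.$$

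For $\alpha=2^{-l}$, the bound in (a) is doubly exponential in the number of bits $l$. Yet $\Phi_\alpha$ increases strictly along a fixed path from $\Sigma_0$ to the maximum: first raise $b$ to $1$, then raise $\Delta$ to $1$.

**Proof**

*Step 1: Limits on the steps.* Let $\Phi$ be either objective. Since $D=2\Sigma(\nabla\Phi)\Sigma$, we have $\hat\Sigma=\Sigma+2\eta\Sigma(\nabla\Phi)\Sigma$. Use the coordinates (4), now with $X=\Sigma$, and put $h=-2\eta\epsilon\Phi_\epsilon$. By (5),

$$\hat\Sigma=S^T\begin{pmatrix}a+2\eta a^2\Phi_a&\eta\epsilon\Phi_\theta\\ \eta\epsilon\Phi_\theta&(1-h)\epsilon\end{pmatrix}S.$$

Therefore

$$\hat\theta-\theta=\eta\epsilon\Phi_\theta/\hat a,\qquad\hat\epsilon=(1-h)\epsilon-\hat a(\hat\theta-\theta)^2.$$

Suppose that $\hat a\ge1/2$ and $\Phi_\epsilon\le-a$. Since $\hat\epsilon>0$, we obtain

$$0<h<1,\qquad\hat\epsilon\le(1-h)\epsilon,\qquad|\hat\theta-\theta|\le\min\big\{h|\Phi_\theta|/a,\ \sqrt{2\epsilon}\big\}.\tag{12}$$

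If (12) holds for all steps $j<t$, then for $0<r\le\epsilon_0$,

$$\sum_{j<t}h_j\epsilon_j\le\epsilon_0,\qquad\sum_{j<t,\ \epsilon_j\ge r}h_j\le1+\log\frac{\epsilon_0}r,\qquad\sum_{j<t,\ \epsilon_j<r}|\theta_{j+1}-\theta_j|\le t\sqrt{2r}.\tag{13}$$

The first bound follows by telescoping. For the second, the indices form an initial segment, the last term is below $1$, and $h_j\le\log(\epsilon_j/\epsilon_{j+1})$ for the others. The third is immediate from (12).

*Step 2: Proof of (a).* We have $F_0\ge-1$ and $\Phi_\alpha\le1-8(a-1)^2$. So $1/2\le a_t\le3/2$ on an admissible run.

While $|\theta|\le1/12$, we have $|b|\le1/8$ and $2-4(b-1)^2\le-1$. In this region

$$\Phi_\alpha\le0,\qquad\Phi_\epsilon\le-a,\qquad|\Phi_\theta|/a=(8a\epsilon+2\alpha)|b-1|\le14\epsilon+3\alpha.$$

Let $t$ be the first time with $|\theta_t|>1/12$. If there is none, we are done. Apply (12) and (13) with $r=(100t)^{-2}$:

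$$\frac1{12}<\frac{14}{1000}+3\alpha\big(1+\log(10t^2)\big)+\frac{\sqrt2}{100}.$$

Hence $3\alpha(4+2\log t)>1/20$, which is the required bound.

*Step 3: Proof of (b).* If $\Sigma_0$ is close enough to $\operatorname{diag}[1,0]$, then $F_t\ge F_0$ keeps $a$ in $[1/2,3/2]$, keeps $\epsilon\le1$, and keeps $|\theta|$ as small as we wish. Here $\Phi_\epsilon=-a$. So (12) gives

$$|\hat\theta-\theta|\le Mh|\theta|^{2k-1}\le|\theta|/2,$$

where $M$ depends only on $k$. Consequently $\theta^{2-2k}$ increases by $O(h)$ in each step.

Take $r=t^{-4}$ in (13), with $t$ large. After the steps $j<t$ with $\epsilon_j\ge r$, we still have $|\theta|\ge c'(\log t)^{-1/(2k-2)}$, where $c'>0$ depends only on $k$ and $\Sigma_0$. The remaining steps move $\theta$ by at most $\sqrt2/t$ in total. Since $F_t\le-(a_t\theta_t)^{2k}$, the result follows. Q.E.D.

## 7. REFERENCES

[1] P. S. Gopalakrishnan, D. Kanevsky, A. Nádas and D. Nahamoo, "An inequality for rational functions with applications to some statistical estimation problems," IEEE Trans. Information Theory 37(1), 1991.

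[2] Y. Normandin and S. D. Morgera, "An improved MMIE training algorithm for speaker-independent, small vocabulary, continuous speech recognition," Proc. ICASSP, 1991.

[3] D. Kanevsky, "Extended Baum transformations for general functions," Proc. ICASSP, 2004.

[4] D. Kanevsky, "Extended Baum transformations for general functions, II," IBM Research Report RC23739, 2005.

[5] S. Axelrod, V. Goel, R. Gopinath, P. Olsen and K. Visweswariah, "Discriminative estimation of subspace constrained Gaussian mixture models for speech recognition," IEEE Trans. Audio, Speech, and Language Processing 15(1), 2007.

[6] M. Afify, "Extended Baum-Welch reestimation of Gaussian mixture models based on reverse Jensen inequality," Proc. Interspeech, 2005.

[7] G. Heigold, H. Ney and R. Schlüter, "Investigations on an EM-style optimization algorithm for discriminative training of HMMs," IEEE Trans. Audio, Speech, and Language Processing 21(12), 2013.

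[8] H. H. Bauschke, J. Bolte and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," Mathematics of Operations Research 42(2), 2017.

[9] H. Chen, J. Li and A. M.-C. So, "Spurious stationarity and hardness results for mirror descent," arXiv preprint, 2024.

[10] M. Muramatsu, "Affine scaling algorithm fails for semidefinite programming," Mathematical Programming 83, 1998.

[11] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES lecture notes, 1965.

[12] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.
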